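# THE COST OF THE TERMINATION TEST IN THE PRECONDITIONED LANCZOS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Lanczos algorithm of Morgan and Scott leaves its inner loop when the residual norm of the smallest Ritz pair is less than the magnitude of the Ritz value. The worst-case number of steps needed to pass this test is found, in exact arithmetic and with no assumption on gaps. Let the smallest eigenvalue of the inner matrix be $-\eta$ times the width of its spectrum, and let the squared tangent of the starting angle be at most $e^L$. As $\eta\to0$ and $L\to\infty$, the count is asymptotic to an explicit function, which reduces to $(3L/(16\eta))^{2/3}$ when $\eta L^2\to0$. If $\eta L^5$ is bounded, a second term is given by the first zero of the Airy function, and the same two-term law holds for the ordinary Lanczos algorithm with relative residual tolerance $\eta$. For a positive definite matrix and a fixed preconditioner giving condition number $\kappa$, the worst-case total cost of relative accuracy $\varepsilon$ is of order $(\kappa/\varepsilon)^{2/3}$, up to a factor $\log 2\kappa$. This assumes an initial Rayleigh quotient at most three times the smallest eigenvalue and inner starting angles bounded away from $\pi/2$. A cap on the inner loop lowers the exponent to $1/2$.

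**Key words.** eigenvalues, Lanczos, preconditioning, stopping criteria, residual norms, Airy function

**AMS(MOS) subject classifications.** 65F15, 15A18

**1. Introduction.** We consider the number of Lanczos steps taken by the preconditioned Lanczos (PL) algorithm of Morgan and Scott [10]. This is a double iteration for the smallest eigenvalue of a symmetric matrix. Its inner loop runs until a residual bound certifies that a certain preconditioned matrix has a negative eigenvalue. Morgan and Scott prove that this test preserves quadratic convergence of the outer loop. They do not bound the time taken to pass it, although the inner loop contains nearly all of the work. We determine that time in the worst case.

The remainder of this section reviews earlier bounds. Section 2 states the algorithm and fixes notation. Section 3 proves upper bounds, and section 4 gives examples that attain them. Section 5 treats the whole algorithm and a modification of the test. Exact arithmetic is assumed throughout.

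The Ritz value is well understood. Suppose that the spectrum has width at most $S$ and that the starting vector makes an angle $\varphi$ with the lowest eigenspace, where $\tan^2\varphi\le e^L$. Chebyshev polynomials show that about $L/(4\sqrt\varepsilon)$ steps reduce the eigenvalue error to $\varepsilon S$, whatever the gaps may be [6], [13]. For a random start in dimension $n$, $L$ is about $\log n$. Bounds for that case are given by Kuczyński and Woźniakowski [9], van Dorsselaer, Hochstenbach, and van der Vorst [4], and Urschel [18].

A termination test, however, examines the residual. Converting these eigenvalue bounds directly gives $O(L/\varepsilon)$ steps for residual norm $\varepsilon S$. Kuczyński [8] obtains the order $1/\varepsilon$ for the pair of least residual in the Krylov subspace, with an arbitrary start. Scott [15] constructs starting vectors that delay convergence until the last step. An upper bound of order $(L/\varepsilon)^{2/3}$ can be had by summing the decreases of the Ritz value, a device used for gradients by Nesterov [11], but that argument loses a constant factor. We know of no earlier determination of the worst case as a function of $\varepsilon$ and $L$.

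We show that, for $L\ge5$, the residual norm falls below $\varepsilon S$ within
$$\frac{(3L/4)^{2/3}+a}{(4\varepsilon)^{2/3}}+5$$
steps. Here $-a=-2.3381\ldots$ is the zero of the Airy function $\operatorname{Ai}$ nearest the origin. Neither $3/4$ nor $a$ can be decreased. The test of Morgan and Scott has a tolerance that moves with the Ritz value, and we find its asymptotic worst case for all relative sizes of the two parameters. The main tool is an inequality that bounds the Ritz value errors of all steps together.

Analyses of PL and its relatives, such as [5], [7], and [16], give convergence rates once the Rayleigh quotient is below the second eigenvalue. The slow loops found here occur before that stage. For them, the cost of PL can grow like $\kappa^{2/3}$ rather than $\kappa^{1/2}$, even if the smallest eigenvalue is well separated.

**2. The PL Algorithm and its inner loop.** Let $A$ be symmetric and let $M$ be a positive definite preconditioner. For simplicity $M$ is fixed; sections 3 and 4 concern a single inner loop and do not need this. We write $M^{1/2}$ in place of the Cholesky factor, which gives the same iterates.

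THE PL ALGORITHM [10]. Let $\rho_0$ be the Rayleigh quotient of $x_0$. For $k=0,1,\ldots$:

1. Apply the Lanczos algorithm to $W_k=M^{-1/2}(A-\rho_kI)M^{-1/2}$, starting from $M^{1/2}x_k$.
2. Stop at the first step whose smallest Ritz pair $(\theta,y)$, with $\|y\|=1$, satisfies $\|W_ky-\theta y\|<-\theta$.
3. Put $x_{k+1}=M^{-1/2}y$. Its Rayleigh quotient is $\rho_{k+1}=\rho_k+\theta/x_{k+1}^Tx_{k+1}$.

Now consider one Lanczos run, for a symmetric matrix $W$ with smallest eigenvalue $\omega$ and spectrum in $[\omega,\omega+S]$. Let $\varphi$ be the angle between the starting vector and the eigenspace of $\omega$, and assume
$$\tan^2\varphi\le e^L. \tag{1}$$
If run to completion, the algorithm produces an unreduced tridiagonal matrix $T$ of some order $N$. We choose signs so that its diagonal entries are $\alpha_i$ and its off-diagonal entries are $-\beta_i<0$. The smallest eigenvalue of $T$ is $\omega$. It has a positive unit eigenvector $v$, and $v_1=\cos\varphi$.

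Let $T_j$ be the leading submatrix of order $j$, with smallest eigenvalue $\theta_j$ and positive unit eigenvector $y^{(j)}$. The residual norm is $r_j=\beta_jy^{(j)}_j$ for $j<N$, and $r_N=0$. The errors $\delta_j=\theta_j-\omega$ are nonincreasing, and we put $\delta_j=0$ for $j>N$.

Two tests will be studied. The *fixed test* is $r_j<\varepsilon S$. The *PL test* is $r_j<-\theta_j$. In the inner loop of PL the starting vector has Rayleigh quotient zero, so for the PL test we assume
$$\theta_1=0,\qquad \omega=-\eta S<0.$$
Let $J_0(\varepsilon,L)$ and $J(\eta,L)$ be the largest possible stopping steps of the fixed test and the PL test, respectively. The maxima are over all matrices, of any order, all starting vectors, and all $S$ that satisfy these assumptions.

Both tests are unchanged by scaling, and for the upper bounds we take $S=4$. Write $T=D-B$, where $D$ is the diagonal part. Since $D+B$ is similar to $T$,
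$$\omega I\le D\pm B\le(\omega+4)I,\qquad \|B\|\le2. \tag{2}$$

**3. Upper bounds.** First we show that large residuals force the Ritz value to move. The identity used in the proof is due to Paige [12].

LEMMA 1. *For $j\ge1$ and $j+1<N$, we have $\theta_j-\theta_{j+1}\ge r_jr_{j+1}/\beta_{j+1}$. If $S=4$ and $j<m<N$, then $\sum_{i=j+1}^m1/\beta_i\ge m-j-1$.*

*Proof.* Let $y$ be $y^{(j)}$ with a zero appended. Then $T_{j+1}y=\theta_jy-r_je_{j+1}$, and multiplication by $y^{(j+1)}$ gives
$$(\theta_j-\theta_{j+1})\,y^Ty^{(j+1)}=r_jr_{j+1}/\beta_{j+1}.$$
The inner product lies in $(0,1]$, which proves the first claim.

For the second, put $l=m-j$. Apply $\|B\|\le2$ to the vector with ones in positions $j+1,\ldots,m+1$ and zeros elsewhere. This gives $\sum_{i=j+1}^m\beta_i\le l+1$. By the Cauchy–Schwarz inequality, the sum of the reciprocals is at least $l^2/(l+1)\ge l-1$. □

With $S=4$, the Chebyshev estimate bounds each of the numbers $j\sqrt{\delta_j}$ by roughly $\log\tan\varphi$. The next theorem gives the same bound for the sum of all the $\sqrt{\delta_j}$, after a local averaging. Its proof combines two techniques from the theory of Schrödinger operators, IMS localization [3, Chap. 3] and Agmon's exponential weights [1]. We write $x^+=\max(x,0)$.

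THEOREM 1. *Let $S=4$. Let $\chi_0,\chi_1,\ldots$ be nonnegative with $\sum\chi_i^2=1$, and put $\chi_i=0$ for $i<0$. Define*
$$\sigma=\sum_i(\chi_i-\chi_{i-1})^2,\qquad U_j=\sum_i\chi_i^2\delta_{j+i}-\sigma .$$
*If $U_1\ge\sigma$, then*
$$\sum_{j\ge3}\sqrt{U_j^+}\le\log\tan\varphi .$$

*Proof.* Shift so that $\omega=0$. Put $c=\sum\chi_i\chi_{i+1}=1-\sigma/2$ and $\bar\delta_j=U_j+\sigma$. Then $0\le c<1$, and the $\bar\delta_j$ are nonincreasing and less than $4$.

Take any $u\in\mathbb R^N$ and any integer $s\ge1$. The vector $u^{(s)}$ with entries $\chi_{s-j}u_j$ vanishes beyond position $s$, so $u^{(s)T}Tu^{(s)}\ge\delta_s\|u^{(s)}\|^2$. Summing over $s$ gives the first of the following inequalities, and the second then follows from (2):
$$D-cB\ge\operatorname{Diag}(\bar\delta_j),\qquad (1+c)B\le\operatorname{Diag}(4-\bar\delta_j). \tag{3}$$

Next we choose the weights. Let $f_j=(1+c)\bar\delta_j/(4-\bar\delta_j)$ if $j\ge2$ and $U_j\ge0$, and let $f_j=1-c$ otherwise. The two expressions agree when $U_j=0$, so $f_2\ge f_3\ge\cdots\ge1-c$. Put $\psi_1=0$, and define $\psi_j\ge0$ by $\cosh\psi_j=c+f_{j+1}$ for $2\le j<N$. Then
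$$0<\cosh\psi_j-c\le\sqrt{f_jf_{j+1}}\qquad(1\le j<N).$$
For $j\ge2$, a calculation gives $\tanh^2(\psi_j/2)=U_{j+1}^+/(4-\sigma)$, and hence $\psi_j\ge\sqrt{U_{j+1}^+}$.

Let $\Phi_j=\sum_{i=j}^{N-1}\psi_i$ and $u_j=e^{\Phi_j}v_j$. Multiply row $j$ of $Tv=0$ by $e^{2\Phi_j}v_j$ and sum, to obtain
$$u^TDu=2\sum_j\beta_j\cosh(\psi_j)\,u_ju_{j+1}.$$
Using both parts of (3),
$$\sum_j\bar\delta_ju_j^2\le2\sum_j\beta_j(\cosh\psi_j-c)u_ju_{j+1}
\le2\sum_j\beta_j\sqrt{f_jf_{j+1}}\,u_ju_{j+1}
\le\sum_j\frac{f_j(4-\bar\delta_j)}{1+c}\,u_j^2 .$$
The coefficients of $u_j^2$ at the two ends are equal if $j\ge2$ and $U_j\ge0$. For the other $j$, the left coefficient minus the right one is $4U_j/(4-\sigma)$. Therefore
$$U_1u_1^2\le\sum_{U_j<0}(-U_j)u_j^2 .$$
When $U_j<0$ we have $j\ge2$, $-U_j\le\sigma$, and $u_j=v_j$. So $U_1e^{2\Phi_1}v_1^2\le\sigma(1-v_1^2)$, and $\Phi_1\le\log\tan\varphi$. Since $U_j<0$ for $j\ge N$, the theorem follows. □

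To state the bound for the PL test, define
$$G(u)=\int_0^u\sqrt{\frac{s}{1+s}}\,ds=\sqrt{u(1+u)}-\operatorname{arsinh}\sqrt u,\qquad H=G^{-1}.$$
The function $H$ is concave, and
$$\max\{(3x/2)^{2/3},\,x\}\le H(x)\le(3x/2)^{2/3}+x. \tag{4}$$
The lower bounds follow from $G'(u)\le\min(\sqrt u,1)$, and the upper bound then follows from $H'\le1+H^{-1/2}$. As $x\to0$, we have $H(x)=(3x/2)^{2/3}(1+O(x^{2/3}))$.

THEOREM 2. *For $L\ge5$ and $\varepsilon>0$,*
$$J_0(\varepsilon,L)\le\frac{(3L/4)^{2/3}+a}{(4\varepsilon)^{2/3}}+5. \tag{5}$$
*For $L\ge14$ and $0<\eta\le3\times10^{-4}$, with $\zeta=a(4\eta)^{1/3}$,*
$$J(\eta,L)\le\frac{H(L\sqrt\eta)+\zeta}{4\eta(1-\zeta)}+5. \tag{6}$$

*Proof.* Take $S=4$. First we show that for each $F>0$ there is a sequence $\chi$ with
$$\sigma+F\sum_ii\chi_i^2\le aF^{2/3}. \tag{7}$$
Let $f(x)=\operatorname{Ai}(F^{1/3}x-a)$ for $x\ge0$ and $f(x)=0$ for $x<0$. The Airy equation gives $\int(f'^2+Fxf^2)=aF^{2/3}\int f^2$. Consider the sequences $\chi_i=f(i+s)$, and average over $0<s<1$. The average of $\sum\chi_i^2$ is $\int f^2$, and that of $\sum i\chi_i^2$ is at most $\int xf^2$. The average of $\sum(\chi_i-\chi_{i-1})^2$ is $\int(f(x)-f(x-1))^2dx\le\int f'^2$. So for some $s$ the normalized sequence satisfies (7).

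Suppose that $\delta_j\ge p(m-1-j)$ for all $j\ge1$, where $p$ is nondecreasing, has Lipschitz constant $F$, and vanishes at $0$. By (7), $U_j\ge p(m-1-j)-aF^{2/3}$ and $\sigma\le aF^{2/3}$. Theorem 1 then shows that
$$p(m-4)<2aF^{2/3}\qquad\text{or}\qquad\int_0^{m-4}\sqrt{(p(s)-aF^{2/3})^+}\,ds\le\frac L2 . \tag{8}$$

Now let a test fail at steps $1,\ldots,m$. Then $m<N$, and we may assume $m>4$.

For the fixed test, put $r=4\varepsilon$. Lemma 1 gives $\delta_j\ge r^2(m-1-j)$, so we take $p(s)=r^2s$ and $F=r^2$. With $X=r^{2/3}(m-4)$, (8) says that $X<2a$ or $\frac23(X-a)^{3/2}\le L/2$. Since $(3L/4)^{2/3}\ge a$ for $L\ge5$, both cases give $X\le(3L/4)^{2/3}+a$. This proves (5).

For the PL test, put $\mu=4\eta$ and $t_j=-\theta_j$. Then $r_j\ge t_j$ for $j\le m$, and $0<t_j\le\mu$ for $j\ge2$. By Lemma 1,
$$\frac1{t_j}-\frac1{t_{j+1}}\ge\frac1{\beta_{j+1}}\qquad(2\le j<m),$$
and hence $1/t_j\ge1/\mu+m-1-j$. Since $\delta_j=\mu-t_j$ and $\delta_1=\mu$, we can take $p(s)=\mu^2s^+/(1+\mu s^+)$ and $F=\mu^2$. For $s\ge0$,
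$$p(s)-aF^{2/3}=\mu(1-\zeta)\frac{u}{1+u},\qquad u=(1-\zeta)\mu s-\zeta .$$
Let $u_*$ be the value of $u$ at $s=m-4$. The restrictions on $\eta$ and $L$ give $\zeta\le1/4$ and $(3L/4)^{2/3}\ge2a$. In the first case of (8),
$$u_*<\frac{\zeta}{1-2\zeta}\le2\zeta\le(3L/4)^{2/3}\mu^{1/3}\le H(L\sqrt\eta).$$
In the second case, $G(u_*)\le L\sqrt\mu/2=L\sqrt\eta$. So $u_*\le H(L\sqrt\eta)$ in both cases, which proves (6). □

**4. Examples.** Here we show that Theorem 2 is sharp.

THEOREM 3. (a) *If $L\to\infty$ and $\eta L^5$ is bounded, then both $J_0(\eta,L)$ and $J(\eta,L)$ equal*
$$\frac{(3L/4)^{2/3}+a+O(L^{-1/3}\log L)}{(4\eta)^{2/3}} .$$
(b) *If $\eta\to0$ and $L\to\infty$ in any manner, then*
$$J(\eta,L)\sim\frac{H(L\sqrt\eta)}{4\eta}.$$

Thus the PL test costs $(3L/(16\eta))^{2/3}$ steps in the worst case when $\eta L^2\to0$. It attains the Chebyshev count $L/(4\sqrt\eta)$ only when $\eta L^2\to\infty$.

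The upper bounds in Theorem 3 follow from Theorem 2 and the expansion of $H$. Example 1 proves the lower bound in (a), and hence that in (b) when $\eta L^5\le1$. Example 2 treats $\eta L^5\ge1$. The letter $C$ denotes constants that may change from line to line.

Each example is a tridiagonal matrix $T$ with starting vector $e_1$, so the Lanczos algorithm reproduces $T$. In both, $\beta_i=1$ for $i\ge2$ and $\alpha_i=2+V_i$ for $i\ge3$, where $V_2>V_3>\cdots>V_N$.

Two facts about such matrices will be used. Let $p$ be an eigenvector of $T_j$ with eigenvalue $\lambda$, and put $p_{j+1}=0$ and $P_i=V_i-\lambda$. Then $p_{i+1}-2p_i+p_{i-1}=P_ip_i$ for $3\le i\le j$. Define $E_i=(p_{i+1}-p_i)^2-P_ip_ip_{i+1}$. The recurrence gives
$$E_i=(p_i-p_{i-1})^2-P_ip_{i-1}p_i\qquad(3\le i\le j), \tag{9}$$
because both sides equal $p_i^2-p_{i-1}p_{i+1}$. Taking $p=y=y^{(j)}$ and summing the differences $E_i-E_{i-1}$, we obtain the first fact:
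$$r_j^2=E_j=E_2+\sum_{i=2}^{j-1}(V_i-V_{i+1})y_iy_{i+1}\qquad(2\le j<N). \tag{10}$$

For the second, take $j=N$. Suppose that $k_3\ge\cdots\ge k_N>0$ and that $|P_i|\le k_i^2$ for $3\le i<l$. Put $R_i=|p_i-p_{i-1}|+(e^{k_i}-1)|p_i|$. Since $k^2\le e^k+e^{-k}-2$, for $3\le i<l$ we have
$$R_{i+1}\le e^{k_i}|p_{i+1}-p_i|+(e^{k_i}-1)|p_i|\le e^{k_i}R_i .$$
Therefore
$$|p_l|\le k_l^{-1}R_3\exp(k_3+\cdots+k_{l-1}). \tag{11}$$

*Example* 1. The first matrix has a linearly decreasing diagonal. Let $h>0$ and $X=hN$, where $X$ is large and $hX^5$ is bounded. Put
$$\alpha_1=h^{3/2},\quad\beta_1=h,\quad\alpha_2=1+h^{1/2}+4hX,\quad V_i=h^2x_i,\quad x_i=h(N+1-i).$$
With $y_{N+1}=0$,
$$y^TTy=h^{3/2}(y_1-h^{-1/2}y_2)^2+4hXy_2^2+\sum_{i=2}^N(y_{i+1}-y_i)^2+\sum_{i=3}^NV_iy_i^2 . \tag{12}$$
So $T$ is positive definite, and by Gershgorin's theorem its eigenvalues are at most $4+h^2X$.

For $0\le\theta<\alpha_1$, the first two rows of $Ty=\theta y$ say that $y_1=\xi y_2$ and $y_3=(1+d)y_2$, where
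$$\xi=\frac{h}{h^{3/2}-\theta},\qquad d=h^{1/2}+4hX-\theta-h\xi .$$
If $\theta\le2h^2X$, then $h^{1/2}\le h\xi\le h^{1/2}+(2+o(1))hX$, and so
$$hX\le d\le4hX. \tag{13}$$

First we locate the smallest eigenvalue:
$$ah^2-Ch^3\le\omega\le Ch^2. \tag{14}$$
The upper bound comes from (12), applied to a half sine wave on the last $\lceil1/h\rceil$ positions.

For the lower bound, let $f(x)=\operatorname{Ai}(x-a)$ and $u_i=f(x_i)$ for $2\le i\le N+1$. We have $f''=(x-a)f$ and $f''''=(x-a)^2f+2f'$. The simple zero at $0$ and the standard asymptotics of $\operatorname{Ai}$ give $|f'|\le C(x^{-1}+\sqrt x)f$ for $x>0$. It follows that $|f''''|\le Cf(x_i)/h$ on $[x_i-h,x_i+h]$ for $3\le i\le N$.

By Taylor's theorem, $(Tu)_i\ge\omega'u_i$ for these $i$, where $\omega'=ah^2-Ch^3$. Choose $u_1>0$ to give equality in row 1. The inequality also holds in row 2, by (13) and $u_3/u_2\le1+Ch\sqrt X$. Multiplying $Tu\ge\omega'u$ by the positive vector $v^T$ proves (14).

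Next we show that every residual before the last is large. With $\mu=\alpha_1-\omega$, the claim is
$$r_j\ge\mu\qquad(1\le j<N). \tag{15}$$
This is clear for $r_1=h$. Let $2\le j<N$, $y=y^{(j)}$, and $\theta=\theta_j$. By (12), $\sum_{i=2}^j(y_{i+1}-y_i)^2\le\theta\le h^{3/2}$. Hence
$$\sum_{i=2}^{j-1}y_iy_{i+1}\ge1-y_1^2-y_2^2-h^{3/2},$$
and (10) gives
$$r_j^2\ge h^3(1-h^{3/2})+y_2^2\,[\,Q-h^3(\xi^2+1)\,],\qquad Q=d^2+(\theta-V_2)(1+d).$$
Note that $1+d\ge0$ and $V_2\le h^2X$. The bracket is nonnegative in each of three cases.

- If $\theta\le2h^2X$, then (13) gives $Q\ge h^2X^2-2h^2X$, while $h^3(\xi^2+1)\le5h^2$.
- If $2h^2X<\theta\le\alpha_1/2$, then $d\ge-1/2$ and $Q\ge h^2X/2$, while again $h^3(\xi^2+1)\le5h^2$.
- If $\theta>\alpha_1/2$, then $h\xi>2h^{1/2}$ and $d\le-h\xi/3$. So $Q\ge h^2\xi^2/9\ge h^3(\xi^2+1)$.

By (14), $\mu\le h^{3/2}(1-h^{1/2})$. This proves (15).

It remains to bound the angle. By (14), we may apply (11) to $v$ with $k_i=h\max(x_i-a+Ch,\,C)^{1/2}$. Comparison with an integral gives $\sum k_i\le\frac23(X-a)^{3/2}+C$. From (13), $R_3\le ChXv_2$, and also $v_1\ge h^{-1/2}v_2$. Therefore
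$$\tan^2\varphi=\sum_{i\ge2}v_i^2/v_1^2\le CX^3\exp\big(\tfrac43(X-a)^{3/2}\big). \tag{16}$$

Now let $\eta$ and $L$ be as in Theorem 3(a). Choose $h^{3/2}=4\eta(1+C\eta^{1/3})$, with $C$ large enough that $S=\mu/\eta\ge4+h^2X$. This is possible by (14). Choose $N$ as large as possible so that the right side of (16) is at most $e^L$. Then
$$X=(3L/4)^{2/3}+a-O(L^{-1/3}\log L),$$
and $hX^5$ is bounded, as required.

For $W=T-\alpha_1I$, the first Ritz value is $0$ and the smallest eigenvalue is $-\eta S$. By (15), both the PL test and the fixed test with $\varepsilon=\eta$ fail until step $N$. Since $(4\eta)^{2/3}N=X(1-O(h^{1/2}))$, Theorem 3(a) is proved. □

*Example* 2. When $\eta L^2$ is not small, the extremal diagonal has the form of a Coulomb potential. Fix $0<\gamma<1/2$, and let $\eta\to0$ with $\eta L^5\ge1$. Put
$$\nu=4\eta(1+\gamma),\qquad N=\left\lfloor\frac{H((1-\gamma)L\sqrt\eta)}{(1+\gamma)\nu}\right\rfloor,\qquad\frac1{\tau_i}=\frac1\nu+(1+\gamma)(N-i).$$
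Let $\alpha_1=0$ and $\beta_1=b=\sqrt{\tau_2}/2$. For $i\ge2$, let $V_i=-\tau_i$ and $\alpha_i=2-\tau_i$. Then
$$V_i-V_{i+1}=(1+\gamma)\tau_i\tau_{i+1}.$$
By (4), $\nu^{2/3}N\to\infty$, $\nu^{2/3}N=o(L)$, and $\log N=o(L)$.

Write $\omega=-\mu$. Since $b^2\le\nu$ and $\tau_i\le\nu$, the matrix $T+\nu I$ is positive semidefinite, so $\mu\le\nu$. A half sine wave on the last $\lceil\nu^{-2/3}\rceil$ positions shows that $\mu\ge\nu-C\nu^{4/3}$. The eigenvalues of $T$ are at most $4$, so $S=\mu/\eta$ is admissible for small $\eta$.

Apply (11) to $v$ with $k_i=\sqrt{\nu-\tau_i}+C\nu^{2/3}$. Then
$$\sum k_i\le\frac{G((1+\gamma)\nu N)}{\sqrt\nu}+C\nu^{2/3}N\le(1-\gamma)\frac L2+o(L).$$
Also $v_3\le3v_2$ and $v_2=\mu v_1/b$. The remaining factors in the bound for $\tan^2\varphi$ are thus polynomial in $N$ and $1/\eta$, and are $e^{o(L)}$. So (1) holds eventually.

The PL test fails at step 1. Let $2\le j<N$, $y=y^{(j)}$, $t=-\theta_j>0$, and $g=b^2/t$. The first two rows give $ty_1=by_2$ and $y_3=(2-\tau_2+t-g)y_2$, whence
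$$E_2=y_2^2\,[(1-g)^2+g\tau_2-b^2].$$
Let $\hat y=(y_2,\ldots,y_j)^T$ and $z=(\tau_2y_2,\ldots,\tau_jy_j)^T$. Let $K$ be the tridiagonal matrix of order $j-1$ with diagonal $2$ and off-diagonals $-1$. Let $K_g$ be $K$ with $g$ subtracted from its first diagonal entry. Then
$$(K_g+tI)\hat y=z .$$
If $g\le1$, then $K_g\ge0$. If $g>1$, then $t<b^2<\tau_i$ for all $i$. In either case $\|z\|\ge t\|\hat y\|$.

The matrix $Z=K_g+tI-\operatorname{Diag}(\tau_i)$ annihilates $\hat y$. Multiply its row for position $i$ by $\tau_i^2y_i$ and subtract the sum from $z^TZz$. This gives
$$z^TZz=\sum_{i=2}^{j-1}(\tau_{i+1}-\tau_i)^2y_iy_{i+1}\le4\nu^2\|z\|^2 .$$
So $z^TKz\le g\tau_2^2y_2^2+2\nu\|z\|^2$. The sum in (10) equals $(1+\gamma)(\|z\|^2-\frac12z^TKz)$, and therefore
$$r_j^2\ge y_2^2\,[(1-g)^2+g\tau_2(1-\tau_2)-b^2]+(1+\gamma)(1-\nu)\|z\|^2 .$$
For small $\nu$ the bracket is at least $b^2$, as is seen by treating $g\le3/4$ and $g>3/4$ separately. Hence $r_j^2\ge t^2y_1^2+t^2\|\hat y\|^2=t^2$, and the test fails until step $N$.

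By the concavity of $H$,
$$N+1\ge\frac{1-\gamma}{(1+\gamma)^2}\,\frac{H(L\sqrt\eta)}{4\eta}.$$
Letting $\gamma\to0$ completes the proof of Theorem 3. □

*Example* 3. The slow behavior does not require a specially chosen starting vector. Repeating the eigenvalues of Example 1 makes it typical. The use of multiplicities to prescribe weights also appears in [18].

THEOREM 4. *Let the starting vector be uniformly distributed on the unit sphere in $\mathbb R^n$.*

(a) *For every $W$ and $0<p<1$, with probability at least $1-p$ the fixed test is passed within the bound (5), where $L=\max\{5,\log(n/p^2)\}$.*

(b) *Let $n\to\infty$, with $\varepsilon\le(\log n)^{-5}$ and $\log(1/\varepsilon)=o(\log n)$. There are matrices of order $n$ for which, with probability tending to one, the fixed test requires*
$$(1+o(1))\Big(\frac{3\log n}{16\,\varepsilon}\Big)^{2/3}$$
*steps.*

*Proof.* A coordinate of the starting vector has magnitude at most $s$ with probability at most $s\sqrt n$. This gives (a), and also the upper bound in (b).

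Fix a small $\gamma>0$, and take $T$ from Example 1 with $\eta=(1+\gamma)\varepsilon$ and $L=(1-\gamma)\log n$. Then $1/h$ and $N$ are $n^{o(1)}$. For each eigenvalue $\lambda$ of $T$, let $w_\lambda$ be the squared first component of its unit eigenvector. We first show that
$$w_\lambda\ge h^C\exp(-\tfrac43X^{3/2})=n^{-1+\gamma-o(1)} . \tag{17}$$

Let $u$ be the eigenvector with $u_1=1$. Then $|u_2|,|u_3|\le C/h$. Let $l\ge3$ be the first index with $P_l\le-h^3$, or let $l=N$ if there is none. With $k_i=\sqrt{V_i}$, (11) bounds $|u_i|$ for $i\le l$ by $Y=h^{-C}\exp(\frac23X^{3/2})$.

For larger $i$ we use Sonin's argument [17, §7.31]. When $P_i<0$,
$$\frac{E_i}{|P_i|}=\frac14(u_i+u_{i+1})^2+\Big(\frac1{|P_i|}-\frac14\Big)(u_{i+1}-u_i)^2 .$$
By (9), this quantity is nonincreasing for $i\ge l$ and starts from at most $CY^2/h^3$. So $|u_i|,|u_{i+1}|\le CY/h^3$ as long as $P_i\ge-4+h^3$. At most one further index has $P_i>-4$, and it costs a constant factor. At all later indices, $|u_{i-1}|+|u_{i+1}|\ge2|u_i|$. There $|u_i|$ is convex, and it is nonincreasing because $u_{N+1}=0$. Since $w_\lambda=1/\|u\|^2$, (17) follows.

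Let $W$ be diagonal of order $n$, with each $\lambda$ repeated $n_\lambda$ times, where $|n_\lambda-nw_\lambda|\le1$. The squared lengths of the projections of the starting vector on the eigenspaces are proportional to independent chi-square variables with $n_\lambda$ degrees of freedom. By (17) and Chebyshev's inequality, with probability tending to one they all equal $w_\lambda(1+O(h^8))$.

On this event, let $\pi$ be the polynomial that generates the smallest Ritz vector of $W$ at a step $j<N$. Let $u$ now be the unit vector along $\pi(T)e_1$, which is supported in the first $j$ positions. Changing the weights changes the Rayleigh quotient of every polynomial by $O(h^8)$. Hence $u^TTu\le\theta_j+O(h^8)$.

For $j\ge2$, interlacing, Lemma 1, and (15) show that the second eigenvalue of $T_j$ is at least $\theta_{j-1}\ge\theta_j+\mu^2$. So $u$ is within $O(h^4/\mu)=O(h^{5/2})$ of $\pm y^{(j)}$, and this also holds for $j=1$. The residual norm for $W$ is therefore at least $(1-O(h^8))(r_j-O(h^{5/2}))\ge\mu(1-O(h))$. This exceeds $\varepsilon S=\mu/(1+\gamma)$, so the test fails until step $N$. Finally, let $\gamma\to0$ slowly. □

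**5. Total cost and implementation.** We return to the whole PL Algorithm. Let $A$ be positive definite, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Scaling $M$ does not affect the iterates, so suppose that $M\le A\le\kappa M$.

Some assumption is needed to exclude convergence to another eigenvalue. As Morgan and Scott observe, that outcome requires inner starting vectors nearly orthogonal to the lowest eigenvector of $W_k$. We assume that this does not occur.

THEOREM 5. *Let $0<\varepsilon\le1$, $L\ge14$, and $\rho_0\le3\lambda_1$. Assume that (1) holds in every inner loop with $\rho_k>(1+\varepsilon)\lambda_1$. Then PL reaches $\rho_k\le(1+\varepsilon)\lambda_1$ in at most*
$$C_L(\kappa/\varepsilon)^{2/3}\log2\kappa$$
*Lanczos steps in all, where $C_L$ depends only on $L$.*

*Conversely, there are absolute constants $L_0,\kappa_0,c_0>0$ with the following property. For $L\ge L_0$, $\kappa\ge\kappa_0$, and $0<\varepsilon\le1$, some problem satisfying these assumptions, with $\lambda_2\ge(1+\varepsilon)\lambda_1$, requires at least $c_0(\kappa/\varepsilon)^{2/3}$ steps.*

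*Proof.* The smallest eigenvalue of $W_k$ is $-\mu_k$, where
$$\mu_k=\max\{\rho_kx^Tx-x^TAx:\ x^TMx=1\}.$$
The $\mu_k$ are nonincreasing. When $x^TMx=1$ we have $x^Tx\le\kappa/\lambda_1$. This, together with the choice of $x$ as the lowest eigenvector of $A$, gives
$$(\rho_k-\lambda_1)/\lambda_1\le\mu_k\le\kappa(\rho_k-\lambda_1)/\lambda_1\le2\kappa . \tag{18}$$
The spectrum of $W_k$ thus lies in $[-2\kappa,\kappa]$. By (6) and (4), with $S=10^4\kappa$, loop $k$ takes at most $C_L(\kappa/\mu_k)^{2/3}$ steps.

Let $-t_k$ be the Ritz value at which loop $k$ stops. We claim that
$$t_k\ge c\mu_k \tag{19}$$
for some $0<c<1$ depending only on $L$. In the notation of section 2, $y^{(j)}=\pi(T)e_1/y_1^{(j)}$. Here $\pi$ has degree $j-1$, equals $1$ at $\theta_j$, and vanishes at the other Ritz values. Since $\pi(\omega)\ge1$, we have $v^Ty^{(j)}\ge\cos\varphi$, and so $r_j\ge\delta_j\cos\varphi$. The test gives $t_k>(\mu_k-t_k)\cos\varphi$, which proves (19).

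Next we count the loops with $\bar\mu<\mu_k\le2\bar\mu$, for a given $\bar\mu$. The argument resembles Radzik's analysis of Newton's method for fractional programs [14]. Let $k_0$ be the first such loop, and put $D_k=\rho_{k_0}-\rho_k$ and $b_k=x_{k+1}^Tx_{k+1}$. Using $x_{k+1}$ in the maximum that defines $\mu_{k_0}$ gives $b_kD_{k+1}\le2\bar\mu$. So for each of these loops,
$$D_{k+1}-D_k=t_k/b_k\ge(c/2)D_{k+1}.$$
Also $D_{k_0+1}\ge c\bar\mu\lambda_1/\kappa$, and $D_{k+1}\le2\bar\mu\lambda_1$ by (18). There are therefore at most $1+(2/c)\log(2\kappa/c)$ such loops.

By (18), $\mu_k>\varepsilon$ until the required accuracy is reached. Summing the costs over $\bar\mu=\varepsilon,2\varepsilon,4\varepsilon,\ldots$ proves the upper bound.

For the converse, use Example 1 with a large fixed $L=L_0$ and $\eta=4\varepsilon/\kappa$. If $\kappa_0$ is large enough, then $\eta L_0^5\le1$. Diagonalize $T-\alpha_1I$ and scale it so that its eigenvalues are $-\varepsilon=\omega_1<\cdots<\omega_N\le\kappa/4$. Let $q$ be the transformed starting vector, and put
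$$\rho_0=1+2\varepsilon,\qquad A=\operatorname{Diag}(1,\rho_0+\omega_2,\ldots,\rho_0+\omega_N),\qquad M=\operatorname{Diag}(2,1,\ldots,1).$$
Then $x_0=M^{-1/2}q$ has Rayleigh quotient $\rho_0$, and $W_0=\operatorname{Diag}(\omega_1,\ldots,\omega_N)$. We have $\lambda_1=1$ and $\lambda_2\ge1+\varepsilon$. For $\kappa\ge12$ we also have $M/2\le A\le\kappa M/2$, so $M/2$ has the required scaling. The first inner loop takes $N\ge c_0(\kappa/\varepsilon)^{2/3}$ steps. It ends with $\rho_1=\lambda_1$, so (1) is needed only for $k=0$. □

Taking $\varepsilon=1$ shows that PL can need order $\kappa^{2/3}$ steps even when $\lambda_2\ge2\lambda_1$.

The exponent $2/3$ belongs to the test. Other methods attain the exponent $1/2$ up to logarithms [2], and a small change makes PL do so as well. Given an upper bound $S$ for the width of the spectrum of $W_k$, let the inner loop stop when the PL test is passed or when
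$$(j-1)^2|\theta_j|\ge S. \tag{20}$$
This cap needs no additional vector operations.

THEOREM 6. *If (1) holds with $L\ge0$, the capped inner loop takes at most $2+(L+6)/(4\sqrt\eta)$ steps. Under the assumptions of the first part of Theorem 5, and with $S=3\kappa$, the capped algorithm takes at most $C_L(\kappa/\varepsilon)^{1/2}\log2\kappa$ steps in all. For fixed $M$ and $S$, the cap acts in only finitely many loops, so the asymptotic quadratic convergence proved in [10] is retained.*

*Proof.* We use the standard Chebyshev estimate in the following form. For $2\le j\le N$, let $\pi$ be the Chebyshev polynomial of degree $j-1$ for the interval $[\theta_j,\omega+S]$. Then $\|\pi(T)e_1\|=\|\pi(T_j)e_1\|\le1$, so
$$\cos\varphi\,\cosh\big(2(j-1)\operatorname{artanh}\sqrt{\delta_j/S}\big)\le1 .$$
By (1), it follows that
$$(j-1)^2\delta_j/S\le(L+2)^2/16. \tag{21}$$
We have $\eta S=|\theta_j|+\delta_j$. If (20) fails at step $j$, then (21) gives $(j-1)\sqrt\eta<1+(L+2)/4$. This proves the first claim.

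If (20) holds, then (21) gives $\delta_j\le(L+2)^2|\theta_j|/16$. So (19) holds for either kind of exit, and the count of outer loops in Theorem 5 is unchanged. This proves the second claim.

Finally, let $n$ be the order of $A$. An exit through (20) has $|\theta_j|\ge S/n^2$, and so lowers $\rho_k$ by at least $S/(n^2\|M^{-1}\|)$. This can happen only finitely often. □

**6. Conclusion.** Before the Rayleigh quotient has passed the second eigenvalue, the termination test of PL can be much more expensive than the Chebyshev estimate for the Ritz value suggests. Its worst-case cost is asymptotic to $H(L\sqrt\eta)/(4\eta)$, and for a fixed starting angle the relevant power of $1/\eta$ is $2/3$. The ordinary Lanczos algorithm with a fixed residual tolerance obeys the same power law. Under the assumptions of section 5, a cap on the inner loop restores the power $1/2$.

Several questions remain. We do not know whether the factor $\log2\kappa$ in Theorem 5 is needed, or to what extent the assumption on the inner starting angles can be weakened. Theorem 4 leaves open the sharp constant for a random start when the tolerance is a fixed power of $1/n$. The effect of rounding errors on these step counts has not been studied here.
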